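# A Sharp Threshold in the Complexity of Sparsifying Integer Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an integer formulation of a set $X\subseteq\{0,1\}^n$, how hard is it to tell whether $X$ has a much sparser one in the same variables? Let $\sigma(X)$ be the least $s$ such that $X$ has a formulation with at most $s$ non-zeros per row. For fixed rational $\alpha,\beta\in(0,1)$, we show that distinguishing $\sigma(X)\le n^\alpha$ from $\sigma(X)\ge n-n^\beta$ is $\mathrm{co}\mathcal{NP}$-complete if $\alpha+\beta\le1$ and $\Pi_3^p$-complete if $\alpha+\beta>1$. With coefficients encoded in binary, deciding $\sigma(X)\le s$ is $\mathrm{co}\mathcal{NP}$-complete for one knapsack inequality and $\Pi_3^p$-complete for one knapsack equation. We also give a counterexample to an earlier formula for $\sigma(X)$.

## 1 Introduction

Let $X\subseteq\{0,1\}^n$ be non-empty. A system $Ax\le b$ whose integer solutions are exactly the points of $X$ is an *integer formulation* of $X$. It is *$s$-sparse* if no row of $A$ has more than $s$ non-zero entries. Hojny, Lüthen, and Pfetsch [6] studied the *minimum sparsity* $\sigma(X)$, the least $s$ for which $X$ has an $s$-sparse integer formulation. The number of inequalities is unrestricted, but additional variables are not allowed. They showed that computing $\sigma(X)$ is $\mathcal{NP}$-hard and stated a formula for it in terms of faces of the cube.

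A modeler who holds one formulation of $X$ would like to know whether its dense rows can be avoided, and a rough answer would often do. We ask how the difficulty of this question depends on the required accuracy. For fixed rational $\alpha,\beta\in(0,1)$, let $\mathrm{Gap}(\alpha,\beta)$ be the problem of distinguishing, for a given integer formulation of $X$, between

$$\text{yes: }\ \sigma(X)\le n^\alpha\qquad\text{and}\qquad\text{no: }\ \sigma(X)\ge n-n^\beta .$$

Thus, either all rows can be made very short, or some row must contain almost every variable.

Our main result, Theorem 10, determines the complexity of all these problems. On the line $\alpha+\beta=1$, it jumps from the first to the third level of the polynomial hierarchy. In particular, approximating $\sigma(X)$ within a factor $n^{1-\varepsilon}$ is $\Pi_3^p$-hard for every fixed $\varepsilon>0$. For the exact problem, the same jump occurs between a knapsack inequality and a knapsack equation (Theorem 12). We further show that the formula in [6, Theorem 8] is only an upper bound in general. Unless the hierarchy collapses, no quantity of the same logical complexity can replace it.

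In Boolean function theory, $\sigma(X)$ is the least width of a CNF for $X$, also known as the 0-certificate complexity, see Buhrman and de Wolf [2]. The closest earlier results lie on the second level. Umans [11] showed that finding shortest implicants is $\Sigma_2^p$-complete, and in [10] he introduced dispersers to prove inapproximability on this level, see also Dick and Umans [3]. Blanc et al. [1] obtained an optimal inapproximability ratio for the smallest certificate of one given input of a circuit, using bit-fixing dispersers. In contrast, $\sigma(X)$ is a maximum over all infeasible points, and we are not aware of a third-level hardness result for it. A drop from the third level at a sharp approximation ratio is known for the VC dimension, see Mossel and Umans [8].

**Assumptions** Inputs are rational systems in binary encoding that include the bounds $0\le x\le\mathbb 1$ and define a non-empty set $X$. Hardness refers to polynomial time many-one reductions. A gap problem belongs to a class if some language in the class contains all yes-instances and none of the no-instances. In $\mathrm{Gap}(\alpha,\beta)$ we require $n^\alpha+n^\beta<n$. We write $[n]=\{1,\dots,n\}$, $\overline X=\{0,1\}^n\setminus X$, and $x(I)=\sum_{i\in I}x_i$.

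## 2 Certificates of Infeasibility

A set $T\subseteq[n]$ is a *certificate* for $\bar x\in\overline X$ if no point of $X$ agrees with $\bar x$ on $T$. The following description of $\sigma(X)$ is standard and is used implicitly in the proof of [6, Theorem 10].

**Lemma 1.** *Let $s\ge1$. Then $\sigma(X)\le s$ if and only if every $\bar x\in\overline X$ has a certificate of size at most $s$.*

*Proof.* The support of a row violated by $\bar x$ is a certificate for $\bar x$. Conversely, a certificate $T$ yields the *clause inequality*

$$\sum_{i\in T:\ \bar x_i=0}x_i+\sum_{i\in T:\ \bar x_i=1}(1-x_i)\ge1, \tag{1}$$

which cuts off exactly the binary points that agree with $\bar x$ on $T$. One such inequality for each $\bar x\in\overline X$, together with the bounds, gives an integer formulation. □

The condition in Lemma 1 has the form $\forall\bar x\,\exists T\,\forall x$. Hence, deciding $\sigma(X)\le s$ is in $\Pi_3^p$, and so is every problem $\mathrm{Gap}(\alpha,\beta)$.

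Call a face of $[0,1]^n$ *infeasible* if it contains no point of $X$, and let $\operatorname{micb}(X)$ be the smallest dimension of an inclusion-maximal infeasible face. Lemma 1 gives $\sigma(X)\le n-\operatorname{micb}(X)$. Theorem 8 of [6] asserts equality. However, a formulation may cut off a maximal infeasible face in several pieces, as the next example shows.

**Example 2.** Let $k\ge4$. Take the $n=2k-1$ binary variables $p_1,\dots,p_k,q_1,\dots,q_{k-1}$, the constants $q_0=1$ and $q_k=0$, and the inequalities

$$q_{i-1}\le p_i+q_i,\qquad i\in[k].$$

Then $\sigma(X)\le3$. Summing the inequalities shows that the face $\{p=0\}$ is infeasible. It is maximal, since for each $j\in[k]$ the point with $p=e_j$ and with $q_i=1$ exactly for $i<j$ is feasible. Thus, $n-\operatorname{micb}(X)\ge k>3$.

## 3 Complexity below the Threshold

If $\alpha+\beta\le1$, the existential quantifier in Lemma 1 can be restricted to polynomially many sets.

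**Lemma 3.** *If $\alpha+\beta\le1$, then $\mathrm{Gap}(\alpha,\beta)$ is in $\mathrm{co}\mathcal{NP}$.*

*Proof.* Bounded $n$ can be handled by enumeration, so let $n$ be large. Put $s=\lfloor n^\alpha\rfloor$ and partition $[n]$ into $s+2$ parts of size at least $\lfloor n/(s+2)\rfloor$. The union of any two parts has more than $n^{1-\alpha}\ge n^\beta$ elements. Let $\mathcal T$ consist of the complements of these unions.

Consider the property that every $\bar x\in\overline X$ has a certificate in $\mathcal T$. It holds if $\sigma(X)\le s$, because a certificate of size at most $s$ misses two parts, and supersets of certificates are certificates. By Lemma 1, it implies $\sigma(X)<n-n^\beta$. Its failure is witnessed by a point $\bar x\in\overline X$ together with, for each $T\in\mathcal T$, a point of $X$ that agrees with $\bar x$ on $T$. □

**Lemma 4.** *For all $\alpha,\beta$, the problem $\mathrm{Gap}(\alpha,\beta)$ is $\mathrm{co}\mathcal{NP}$-hard, even for a single knapsack inequality.*

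*Proof.* Let positive integers $d_1,\dots,d_m,d_0$ be an instance of Subset Sum [4]. Choose $N$ polynomial in $m$ such that $n=m+N$ is admissible and $m\le n^{\min\{\alpha,\beta\}}$. Define

$$X=\{(w,v)\in\{0,1\}^{m+N}:\ N d^\top w+v([N])\le Nd_0+N-1\}.$$

If no $w$ satisfies $d^\top w=d_0$, then $X$ is described by $d^\top w\le d_0-1$, so $\sigma(X)\le m\le n^\alpha$. If $d^\top w=d_0$, then $(w,\mathbb 1)$ is infeasible and becomes feasible when any one $v_i$ is set to 0. Each of its certificates therefore contains all of $v$, and $\sigma(X)\ge n-m\ge n-n^\beta$. □

## 4 Complexity above the Threshold

We reduce from the $\Pi_3^p$-complete problem of deciding a sentence

$$\Phi:\qquad\forall u\in\{0,1\}^\ell\ \ \exists y\in\{0,1\}^\ell\ \ \forall z\in\{0,1\}^\ell\ \ \neg\psi(u,y,z),$$

where $\psi$ is a 3-CNF without repeated clauses, see Stockmeyer [9] and Wrathall [12]. By padding, $\ell$ may be assumed to be large.

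The formulation will have one dense row, which asks for a non-zero vector. Its sparse rows force every non-zero vector to encode a solution of an auxiliary constraint system. If $\Phi$ is true, a few zeros rule out all such solutions. If $\Phi$ is false, a solution can be written into *any* set of about $n^\beta$ coordinates.

We need two consequences of known extractor constructions. Constants in $O(\cdot)$ may depend on $\alpha$, $\beta$, and $\delta$.

**Lemma 5.** *Fix a rational $\delta\in(0,1)$. For integers $r\ge2$ and $1\le k\le r$, put $K=2^k$ and $M=2^{\lceil(1-\delta)k\rceil}$. There are sets $\Gamma(p)\subseteq[M]$, $p\in\{0,1\}^r$, each of size $r^{O(1)}$ and computable in time $r^{O(1)}$, such that the sets of any $K$ distinct strings cover at least $3M/4$ elements.*

*Proof.* Guruswami, Umans, and Vadhan [5, Theorem 1.5] construct a polynomial time computable map $E(p,e)$ with a seed $e$ of $O(\log r)$ bits and at least $(1-\delta)k$ output bits. If $p$ is uniform on at least $2^k$ strings and $e$ is uniform and independent of $p$, then the output is within statistical distance $1/4$ of uniform. Truncate the output to $\log_2M$ bits and let $\Gamma(p)$ be the set of values $E(p,e)$ over all seeds. □

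**Lemma 6.** *Fix a rational $\delta\in(0,1)$. There is a constant $t\ge2$ such that, for all large $\nu$ with $\delta\nu\in\mathbb Z$, some polynomial time computable map $h\colon(\{0,1\}^\nu)^t\to\{0,1\}^{4\nu}$ is surjective on every product $F_1\times\dots\times F_t$ with all $|F_i|\ge2^{\delta\nu}$.*

*Proof.* For $\kappa\ge\log^{12}\nu$, Li [7, Theorem 1.5] constructs a polynomial time computable map from three $\nu$-bit strings to $\lfloor0.9\kappa\rfloor$ bits. On independent inputs of min-entropy at least $\kappa$, its output is within distance $2^{-\kappa^{\Omega(1)}}$ of uniform. Take $\kappa=\delta\nu$. The image of a product of three sets of size at least $2^\kappa$ then contains more than half of all outputs. Hence, the sum modulo 2 of two copies of the map, on six arguments, is surjective. Concatenate $\lceil5/\delta\rceil$ such sums on disjoint arguments and keep $4\nu$ bits. □

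The next lemma provides the auxiliary system. Representing an existentially quantified string by its neighborhood in a disperser is an idea of Umans [10]. We apply it to all prefixes of the string, so that the system has almost linearly many variables.

**Lemma 7.** *Fix a rational $\delta\in(0,1)$. There is a constant $c\ge1$ with the following property. Given $\Phi$ and $1\le k\le\ell$, let $K$ and $M$ be as in Lemma 5. In time polynomial in $\ell$ and $K$, one can construct a constraint system $\Psi$ with at most $K\ell^c$ variables, at most $2K$ values per variable, and at most three variables per constraint. Its variables include $u\in\{0,1\}^\ell$ and $a\in\{0,1\}^M$, and it satisfies:*

1. *If $\Phi$ is true, then for every $\hat u$ there is $H\subseteq[M]$ with $|H|\le\ell^c$ such that no solution has $u=\hat u$ and $a(H)=0$.*
2. *If $\Phi$ is false, then there is $\hat u$ such that, for every $\hat a$ with at least $M/2$ ones, some solution has $(u,a)=(\hat u,\hat a)$.*

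*Proof.* Encode a string $p$ of length at most $\ell$ as $p10\cdots0\in\{0,1\}^{\ell+1}$, and take $\Gamma$ from Lemma 5 with $r=\ell+1$. A solution consists of $u$, $a$, and $K$ *records*. Record $j$ holds a string $p_j$ of length at most $\ell$, a vector $z_j\in\{0,1\}^\ell$, and two pointers. Each pointer names a record or an element of $[M]$. We require:

- (R1) The string $p_1$ is empty.
- (R2) If $|p_j|=\ell$, then $\psi(u,p_j,z_j)$ holds.
- (R3) If $|p_j|<\ell$, then for both $\tau\in\{0,1\}$, pointer $\tau$ of record $j$ names either a record whose string is $p_j\tau$, or some $\mu\in\Gamma(p_j\tau)$ with $a_\mu=1$.

Each pointer is one variable with $K+M\le2K$ values. We accompany it by binary variables for its digits and by a buffer of $\ell+1$ bits. For every possible value of the pointer and every relevant bit position, a constraint on three variables copies one bit of the named string, or the named entry of $a$, into the buffer. The requirements for one record can then be tested by a circuit of size $\ell^{O(1)}$ that reads $u$, the record, and its two buffers. We add a variable and a constraint for each gate, and force the output to be 1. This gives the claimed size.

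If $\Phi$ is true, choose $y$ such that $\psi(\hat u,y,\cdot)$ is unsatisfiable. Let $H$ be the union of the sets $\Gamma(p)$ over the non-empty prefixes $p$ of $y$, so $|H|\le\ell^{O(1)}$. If a solution had $u=\hat u$ and $a(H)=0$, then (R1) and (R3) would put every prefix of $y$, including $y$ itself, into a record. This contradicts (R2).

If $\Phi$ is false, choose $\hat u$ such that $\psi(\hat u,y,\cdot)$ is satisfiable for all $y$. Given $\hat a$, call a non-empty string $p$ of length at most $\ell$ *open* if $\hat a(\Gamma(p))=0$. As $\hat a$ has at most $M/2$ zeros, Lemma 5 shows that fewer than $K$ strings are open. Create a record for the empty string and for each open string, repeating records to reach $K$. Then (R2) can be met by the choice of $\hat u$. So can (R3), since $p_j\tau$ either is open or has some $\mu\in\Gamma(p_j\tau)$ with $\hat a_\mu=1$. □

**The formulation** Let $\alpha+\beta>1$ and put $\delta=(\alpha+\beta-1)/10$. Then

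$$1-\beta=\alpha-10\delta>0,\qquad1-\alpha=\beta-10\delta>0. \tag{2}$$

Take $c$ from Lemma 7 and $t$ from Lemma 6. Let $\nu$ be the least integer such that $\alpha\nu,\beta\nu,\delta\nu$ are integers and $2^{\delta\nu}\ge\ell^c$. Set

$$N=2^\nu,\qquad W=N^{\alpha-\delta},\qquad L=N^\delta,\qquad K=N^{\beta-4\delta}.$$

Thus, $N$ is polynomial in $\ell$, and $k=\log_2K\le\min\{\nu,\ell\}$. Here and below, estimates are meant for large $\ell$. Lemma 7 yields a system $\Psi$ with $M\ge K^{1-\delta}\ge N^{\beta-5\delta}$. We add $K$ *dummy variables* to $\Psi$, each with the single value 0, and number all variables by $g\in\mathbb Z/R\mathbb Z$. Their number satisfies

$$R\le K\ell^c+K\le2N^{\beta-3\delta}. \tag{3}$$

Identify $[N]$ with $\{0,1\}^\nu$. Apply Lemma 5 again, with $r=\nu$ and the same $k$, to obtain sets $\Gamma'(i)\subseteq[M]$, $i\in[N]$, of size at most $D=\nu^{O(1)}$. For $\mu\in[M]$, let $B_\mu=\{i:\mu\in\Gamma'(i)\}$ if this set has at most $4DN/M$ elements, and $B_\mu=\varnothing$ otherwise. The second case occurs fewer than $M/4$ times. Using (2), we obtain

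$$|B_\mu|\le N^{\alpha-4\delta},\quad\text{and any $K$ elements of $[N]$ meet at least $M/2$ of the sets }B_\mu. \tag{4}$$

A *cell* is a dyadic interval of $[N]$ of length at most $W$. Cells of length $W$ are *blocks*. Every other cell has a *parent*, the cell of twice its length that contains it. Any two cells are nested or disjoint.

A *label* is a triple $(g,\omega,J)$, where $g$ is a variable of $\Psi$, $\omega$ is one of its values, and $J$ is a cell. There are at most $2N^3\le N^4$ labels. Composing $h$ from Lemma 6 with a fixed surjection, we regard it as a map onto the labels. For $v\in\{0,1\}^N$, a cell $I$ is *active* if $v(I)=t$. Its label is then $h(i_1,\dots,i_t)$, where $i_1<\dots<i_t$ are the positions of its ones.

The set $X$ lives on the $n=1+\ell+N$ binary variables $(x_0,u,v)$. It is defined by the dense row

$$x_0+v([N])\ge1 \tag{5}$$

and the following conditions.

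- (C1) If a cell $I$ has $1\le v(I)<t$, then $I$ is not a block, and its parent contains at most $t$ ones.
- (C2) If an active cell has label $(g,\omega,J)$, then $J$ is active and its label starts with $g+1$.
- (C3) Labels of active cells with the same variable carry the same value. If this variable is $u_i$, the value equals the coordinate $u_i$ of the point. No constraint of $\Psi$ is violated by the values in the labels of up to three active cells.
- (C4) If the label of an active cell assigns 1 to the variable $a_\mu$, then $v(B_\mu)\ge1$.

The vector $v=0$ satisfies (C1)–(C4), so $X$ contains all points $(1,u,0)$.

**Lemma 8.** *Conditions (C1)–(C4) are equivalent to a system of clause inequalities with at most $3W$ non-zeros each, which can be constructed in polynomial time. If $(u,v)$ satisfies them and $v\ne0$, then $\Psi$ has a solution with the same $u$ in which $a_\mu=0$ whenever $v(B_\mu)=0$.*

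*Proof.* Consider four kinds of events:

- the ones of a cell form a given set of size at most $t$;
- some given $t+1$ coordinates of a cell are all 1;
- $v(B_\mu)=0$ for a given $\mu$;
- a given coordinate of $u$ has a given value.

Each event fixes at most $W$ coordinates, and there are polynomially many events because $t$ is constant. The points violating (C1)–(C4) form an explicit union of intersections of at most three events. Every non-empty intersection is the vertex set of a face and is cut off by one inequality (1).

Now let $v_i=1$. Start with the cell $\{i\}$ and pass to the parent while the current cell has fewer than $t$ ones. By (C1), this ends in an active cell. By (C2), every variable of $\Psi$ then occurs in the label of an active cell. By (C3), these labels define a solution with the same $u$, and (C4) gives the last claim. □

**Lemma 9.** *Let $\Phi$ be false, and let $\hat u$ be as in Lemma 7(2). For every $F\subseteq[N]$ with $|F|\ge N^\beta/2$, there is $v\neq0$ with support in $F$ such that $(\hat u,v)$ satisfies (C1)–(C4).*

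*Proof.* Call a cell *rich* if it contains at least $tL$ elements of $F$. The inclusion-minimal rich cells are pairwise disjoint. Let $Q$ be their number. By (2), the blocks that are not rich contain at most

$$tLN/W=tN^{\beta-8\delta}\le N^\beta/4$$

elements of $F$. Every other element of $F$ lies in a non-rich child of a rich cell, because singletons are not rich. There are at most $Q(\nu+1)$ rich cells, since each contains a minimal one. Therefore $2tL\,Q(\nu+1)\ge N^\beta/4$, and (3) gives

$$Q\ge\frac{N^{\beta-\delta}}{8t(\nu+1)}\ge R.$$

Choose pairwise disjoint rich cells $I_g$, $g\in\mathbb Z/R\mathbb Z$. Split $F\cap I_g$ into $t$ consecutive groups of size at least $L$. By Lemma 6, we can *write* any label into $I_g$ by setting one coordinate of each group to 1.

First write $(g,0,I_{g+1})$ into $I_g$ for every dummy variable $g$. This creates at least $K$ ones. Let $\hat a_\mu=1$ exactly if $B_\mu$ contains one of them. By (4), the vector $\hat a$ has at least $M/2$ ones, so $\Psi$ has a solution $(\omega_g)$ with $(u,a)=(\hat u,\hat a)$. Now write $(g,\omega_g,I_{g+1})$ into $I_g$ for all remaining $g$. All other coordinates of $v$ are 0.

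A cell that is not contained in any $I_g$ contains each $I_g$ that it meets, so its number of ones is a multiple of $t$. A cell with between 1 and $t-1$ ones is thus properly contained in some $I_g$, which proves (C1). Moreover, every active cell has the same ones, and hence the same label, as some $I_g$. Conditions (C2) and (C3) follow, and (C4) holds by the definition of $\hat a$. □

We can now classify all gap problems.

**Theorem 10.** *Let $\alpha,\beta\in(0,1)$ be rational. Then $\mathrm{Gap}(\alpha,\beta)$ is $\mathrm{co}\mathcal{NP}$-complete if $\alpha+\beta\le1$ and $\Pi_3^p$-complete if $\alpha+\beta>1$. In the second case, hardness holds even for formulations consisting of bounds and clause inequalities, all but one of which have at most $n^\alpha$ non-zeros.*

*Proof.* The first case follows from Lemmas 3 and 4, and membership in $\Pi_3^p$ from Lemma 1. For hardness, we use the formulation above. By Lemma 8, all its rows except (5) have at most $3W\le n^\alpha$ non-zeros.

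Suppose that $\Phi$ is true, and let $\bar x\in\overline X$. If $\bar x$ violates a row other than (5), the support of this row is a certificate of size at most $n^\alpha$. Otherwise, $\bar x=(0,\hat u,0)$ for some $\hat u$. Take $H$ from Lemma 7(1), and let $T$ consist of $x_0$, $u$, and the coordinates of $v$ in $\bigcup_{\mu\in H}B_\mu$. By (4) and $\ell^c\le N^\delta$,

$$|T|\le1+N^\delta+N^{\alpha-3\delta}\le n^\alpha .$$

A point of $X$ that agrees with $\bar x$ on $T$ has $v\ne0$ by (5). Lemma 8 then gives a solution of $\Psi$ with $u=\hat u$ and $a(H)=0$, which is impossible. Hence, $T$ is a certificate, and $\sigma(X)\le n^\alpha$.

Suppose that $\Phi$ is false. Let $\bar x=(0,\hat u,0)\in\overline X$ with $\hat u$ from Lemma 7(2), and let $T$ be any set of fewer than $n-n^\beta$ coordinates. The set $F$ of coordinates of $v$ outside $T$ satisfies $|F|>n^\beta-\ell-1\ge N^\beta/2$. Lemma 9 yields a point $(0,\hat u,v)\in X$ that agrees with $\bar x$ on $T$. Thus, $T$ is not a certificate, and $\sigma(X)\ge n-n^\beta$. □

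**Corollary 11.** *Fix $\varepsilon\in(0,1)$, and let $f$ be any function of integer formulations with $\sigma(X)\le f\le n^{1-\varepsilon}\sigma(X)$. Then deciding $f\le n/2$ is $\Pi_3^p$-hard.*

*Proof.* Apply Theorem 10 with a rational $\alpha\in(0,\varepsilon/2]$ and $\beta=1-\alpha/2$. For large $n$, yes-instances have $f\le n^{1-\varepsilon/2}\le n/2$, and no-instances have $f\ge n-n^\beta>n/2$. □

The condition $n-\operatorname{micb}(X)>s$ is in $\Sigma_2^p$. Indeed, one guesses a face of codimension greater than $s$ and a feasible point in each face of the next dimension that contains it, and then checks universally that the guessed face is infeasible. Corollary 11 thus shows that the failure in Example 2 has no simple remedy. Unless $\Pi_3^p=\Pi_2^p$, no upper bound $f$ on $\sigma(X)$ for which deciding $f\le s$ is in $\Pi_2^p$ is always within a factor $n^{1-\varepsilon}$ of $\sigma(X)$.

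## 5 Knapsack Inequalities and Equations

The formulations in Theorem 10 have many rows. For the exact problem, one equation suffices.

**Theorem 12.** *Given non-negative integers $d_1,\dots,d_n,d_0$ and $s\ge1$, deciding $\sigma(X)\le s$ is*

1. *$\mathrm{co}\mathcal{NP}$-complete for $X=\{x\in\{0,1\}^n:d^\top x\le d_0\}$,*
2. *$\Pi_3^p$-complete for $X=\{x\in\{0,1\}^n:d^\top x=d_0\}$.*

*In the second case, approximating $\sigma(X)$ within a factor $n^\varepsilon$ is $\Pi_3^p$-hard for some constant $\varepsilon>0$.*

*Proof.* In the first case, the support of every infeasible point contains a minimal cover, which is a certificate for the point. Conversely, every certificate for the incidence vector of a minimal cover contains this cover. Hence, $\sigma(X)>s$ if and only if some minimal cover has more than $s$ elements, cf. [6, Example 14]. This condition is in $\mathcal{NP}$, and Lemma 4 gives hardness.

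In the second case, only hardness remains to be shown. Use Lemma 7 with $\delta=1/2$, put $s=1+\ell+\ell^c$, and let $K$ be the least power of two with $\sqrt K\ge4s^2$. Then $M\ge4s^2$. Build a polynomial size circuit of NAND gates with inputs $u$, $a'$, $\rho'$, and $w$, where $a',\rho'\in\{0,1\}^M$. It accepts if and only if $\rho'\ne0$ and $(u,a',w)$ encodes a solution of $\Psi$ with $a=a'$.

Take $M$ copies of the circuit that share $u$. Copy $j$ has its own binary variables for the inputs $a^j,\rho^j,w^j$ and for its gates, and its output is called $o_j$. With further binary variables $x_0$ and $\rho_1,\dots,\rho_M$, impose the correctness of all gates and

$$a^j_\mu\le o_\mu,\qquad\rho^j_\mu\le\rho_\mu,\qquad\rho_j\le o_j\qquad(j,\mu\in[M]), \tag{6}$$

$$x_0+\rho([M])=1. \tag{7}$$

A gate $g=\neg(p\wedge q)$ is expressed by $p+q+2g=2+e$ with a new binary variable $e$. Each inequality in (6) likewise becomes an equation with a binary slack variable. Let $X$ be the resulting set. All equations except (7) have at most four variables.

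For any $\hat u$, let $\bar x(\hat u)$ be the point with $u=\hat u$ in which $x_0$, $\rho$, and all other circuit inputs are 0, and gates and slacks take the induced values. All its outputs are 0, and it violates only (7). Changing $x_0$ to 1 gives a point of $X$.

Suppose that $\Phi$ is true. A point that violates an equation other than (7), or has $x_0+\rho([M])\ge2$, has a certificate of size at most four. Any other infeasible point has $x_0=0$ and $\rho=0$, hence $\rho^j=0$ and $o_j=0$ for all $j$. Take $H$ from Lemma 7(1) for its vector $u$. We claim that $x_0$, $u$, and the $o_\mu$ with $\mu\in H$ form a certificate. A feasible point that agrees on these variables has $\rho_j=1$ for some $j$, so copy $j$ accepts. But $a^j(H)\le o(H)=0$, contradicting the choice of $H$. Thus, $\sigma(X)\le s$.

Suppose that $\Phi$ is false. Take $\hat u$ from Lemma 7(2) and any set $T$ of at most $M/4$ variables. Associate with the index $j$ the variables of copy $j$ other than $u$, the variable $\rho_j$, and the slack of $\rho_j\le o_j$. Associate each other slack in (6) with both of its indices $j$ and $\mu$. The set $S$ of indices not associated with any variable of $T$ has at least $M/2$ elements.

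Choose $j_0\in S$ and modify $\bar x(\hat u)$ as follows. Set $\rho=e_{j_0}$. For each $j\in S$, set $\rho^j=e_{j_0}$, let $a^j$ be the incidence vector of $S$, and choose $w^j$ by Lemma 7(2) so that copy $j$ accepts. Update gates and slacks. Then $o$ is the incidence vector of $S$, and (6) and (7) hold. Only variables associated with an index in $S$ have changed, so $T$ is not a certificate for $\bar x(\hat u)$. Thus, $\sigma(X)>M/4\ge s^2$.

Finally, write the equations as $E_ix=f_i$ with integer data, and choose an integer $\Lambda>\max_i(\|E_i\|_1+|f_i|)$. The single equation $\sum_i\Lambda^i(E_ix-f_i)=0$ has the same binary solutions, because its first non-zero residual would have to be divisible by $\Lambda$. Complementing variables makes its coefficients non-negative and preserves $\sigma(X)$. Since $n=\ell^{O(1)}$, the gap between $s$ and $s^2$ is a factor of at least $n^\varepsilon$ for some constant $\varepsilon>0$. □

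## 6 Conclusion and Outlook

We determined how hard it is to distinguish sets with $n^\alpha$-sparse formulations from sets that need a row with at most $n^\beta$ zeros. For $\alpha+\beta\le1$, a fixed polynomial list of supports settles the question. For $\alpha+\beta>1$, it is as hard as computing the minimum sparsity exactly, which is $\Pi_3^p$-complete already for one knapsack equation.

Two questions remain open. First, we do not know whether knapsack equations alone exhibit the threshold of Theorem 10, since our reduction for them yields only a small exponent. Second, if feasibility of a face can be tested in polynomial time, as for totally unimodular formulations with integral right-hand sides, then deciding $\sigma(X)\le s$ drops to $\Pi_2^p$ by Lemma 1. It would be interesting to know whether it is complete for this class.
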